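\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\aucmax}{\mathrm{AUC}_{\max}}
\newcommand{\astar}{\alpha^{*}}

\begin{document}

\title{Why Does Probe AUC Rise with Purity?\\
A Short Proof of the Purity--AUC Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hai and Li determined the best AUC of a linear bias probe in a Gaussian model where each input is marked with probability $\alpha$. Their purity law comprises an exact formula, an optimal direction, strict monotonicity in $\alpha$, and two asymptotes. We prove all of it by fixing the noise in a test pair and asking how many marks are needed to overcome it. The excess over chance becomes $\alpha(2-\alpha)p+\alpha^{2}q$, where $p$ and $q$ are the Gaussian masses of two adjacent intervals. Monotonicity and both asymptotes can be read from this expression, with no derivative in $\alpha$ and no concavity inequality. The underlying fact, that a mark can only push a pair toward the correct order, also gives short proofs of the bound for nonlinear probes and of the detectability threshold for the AUC test.
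\end{abstract}

\begin{IEEEkeywords}
Linear probes, AUC, Gaussian mixtures, coupling, Mann--Whitney test.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{uppose} a probe is shown one sentence from each of two groups and must put them in order. Only $30\%$ of sentences carry a group marker. With no markers at all, noise would order the pair correctly half of the time. The other half needs help. A small error is repaired if at least one sentence is marked, which has probability $0.51$. A larger error is repaired only if both are, which has probability $0.09$. When markers are very strong, nearly every error is small, and the success rate approaches $0.5+0.5\times0.51=0.755$.

This is the value that Hai and Li \cite{haili} predict in their main experiment on language models. They obtain it from their purity--AUC law \cite[Thm.~3]{haili}, the result on which their predicted curves, detectability threshold and audit procedure all rest. We show that the count above is, with little added, a complete proof of that law.

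\subsection{What the proof says}
Let $K\in\{0,1,2\}$ be the number of marks in the pair. The best probe succeeds exactly when $Z<Kt$, where $Z$ is standard normal noise and $t$ is the push supplied by one mark. Sorting this event by the value of $Z$ gives
\[
\begin{aligned}
\aucmax=\tfrac12&+\Prob(K\ge1)\,\Prob(0\le Z<t)\\
&+\Prob(K=2)\,\Prob(t\le Z<2t).
\end{aligned}
\]
The original proof sorts by the marks. Its weights $\alpha^2$, $2\alpha(1-\alpha)$ and $(1-\alpha)^2$ move in different directions as the purity $\alpha$ grows, so a further argument must show that the gains outweigh the losses. In the display above no term decreases.

\subsection{Contributions}
\begin{itemize}
\item A proof of every assertion of the purity law from this identity (Theorem~\ref{thm:mix}). The whole proof is Appendix~\ref{app:mix}, which uses no other result of this paper or of \cite{haili}.
\item Short proofs of the companion statements on nonlinear probes and neutral offsets, in somewhat greater generality (Propositions~\ref{prop:bayes} and~\ref{prop:offset}).
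\item A coupling proof of the detectability threshold that needs a limit theorem only under the null (Theorem~\ref{thm:detect}).
\end{itemize}

\section{Related Work}

\subsection{Binormal and mixture ROC models}
The purity law is due to Hai and Li, and their proof \cite[App.~D]{haili} is the only earlier one we know. At $\alpha=1$ it says that Fisher's discriminant maximizes the binormal AUC; see Su and Liu \cite{suliu}. We keep the classical Cauchy--Schwarz step behind that fact. Subtracting the two scores is the standard treatment of forced choice in signal detection theory \cite{green}. Models in which some trials carry no signal were studied by Dorfman and Berbaum \cite{dorfman} and DeCarlo \cite{decarlo}. Our identity is an instance of the textbook tail-sum formula for an expectation. The contribution is to notice that it removes the remaining analysis from the purity law.

\subsection{Optimal ranking}
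An optimal ranking rule chooses the more likely ordering of each pair. This argument appears in Cl\'emen\c{c}on, Lugosi and Vayatis \cite[Prop.~1]{clv}, and Ushio, Ishida and Sugiyama \cite{ushio} use the resulting formula for the optimal AUC. We run the argument conditionally on the marks. Hai and Li instead show that the mixture likelihood ratio is monotone and invoke the Neyman--Pearson lemma.

\subsection{Power of rank tests}
The null theory of the empirical AUC is due to Mann and Whitney \cite{mw}. The power formula below is Noether's approximation \cite{noether}. Huang \cite{huang} studies the same test against sparse mixtures. Our justification of the formula combines two familiar devices: monotone coupling of the samples, as in Lehmann \cite{lehmann}, and counting dependent terms in a $U$-statistic, as in Hoeffding \cite{hoeffding}.

\section{Problem Setup and Preliminaries}

\subsection{Probing task}
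Let $X_+,X_-\in\R^d$ be independent representations from the two classes. For a measurable score $f$, define
\[
\auc(f)=\Prob\big(f(X_+)>f(X_-)\big)+\tfrac12\Prob\big(f(X_+)=f(X_-)\big).
\]
We write $\auc(w)$ when $f(x)=w^\top x$ with $w\ne0$, and $\aucmax$ for the maximum over such $w$. These linear scores almost surely have no ties in the models below. Throughout, $Z$ is standard normal with distribution function $\Phi$, and $z_r=\Phi^{-1}(r)$.

\subsection{Generative model}
Fix a positive definite $\Sigma$ and distinct centers $\mu_+,\mu_-$. Put $\Delta=\mu_+-\mu_-$ and $\mu_0=(\mu_++\mu_-)/2$. The following is \cite[Assumption~1]{haili}, written with random variables.

\begin{assumption}[Mixed-purity model]\label{ass:model}
The representations are
\[
X_\pm=\mu_0\pm\tfrac12B_\pm\Delta+G_\pm,
\]
where the marks $B_\pm\sim\mathrm{Bernoulli}(\alpha)$ and the noises $G_\pm\sim\N(0,\Sigma)$ are all independent.
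\end{assumption}

\subsection{Notation}
The separation and its value along $w$ are
\[
s=\sqrt{\Delta^\top\Sigma^{-1}\Delta}>0,\qquad
s_w=\frac{w^\top\Delta}{\sqrt{w^\top\Sigma w}}.
\]
The standardized scores are $S_\pm=w^\top(X_\pm-\mu_0)/\sqrt{w^\top\Sigma w}$. We set $w^*=\Sigma^{-1}\Delta$, $t=s/(2\sqrt2)$, $A_1=\Phi(2t)-\frac12$ and $A_2=\Phi(t)-\frac12$. The excess over chance is $E(\alpha)=\aucmax(\alpha)-\frac12$.

\section{Theory}
The proofs are in Appendices~\ref{app:mix}--\ref{app:detect}.

\subsection{Purity: the exact law}
\begin{theorem}[Purity--AUC law {\cite[Thm.~3]{haili}}]\label{thm:mix}
Under Assumption~\ref{ass:model}, every $w\ne0$ has $S_\pm\sim\alpha\N(\pm s_w/2,1)+(1-\alpha)\N(0,1)$. The direction $w^*$ is optimal, and
\begin{equation}\label{eq:law}
\begin{aligned}
\aucmax(\alpha)={}&\alpha^2\Phi\Big(\frac{s}{\sqrt2}\Big)
+2\alpha(1-\alpha)\Phi\Big(\frac{s}{2\sqrt2}\Big)\\
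&+\frac{(1-\alpha)^2}{2}.
\end{aligned}
\end{equation}
Equivalently, $E(\alpha)=\alpha^2A_1+2\alpha(1-\alpha)A_2$. On $[0,1]$ the function $\aucmax$ increases strictly from $\frac12$ to $\Phi(s/\sqrt2)$. Uniformly in $\alpha\in(0,1]$,
\begin{equation}\label{eq:asymp}
E(\alpha)=
\begin{cases}
\dfrac{\alpha s}{2\sqrt\pi}\,(1+o(1)),&s\to0,\\[8pt]
\dfrac{\alpha(2-\alpha)}{2}\,(1+o(1)),&s\to\infty.
\end{cases}
\end{equation}
\end{theorem}

Both limits are counts. Weak marks help additively, so the excess is proportional to the expected number of marks, $2\alpha$. One strong mark is enough, so the excess is half the probability of having at least one.

\subsection{Nonlinear probes and neutral offsets}
\begin{proposition}[No score beats $w^*$]\label{prop:bayes}
Let $X_\pm=M_\pm+G_\pm$, where the random centers $M_\pm$ and the noises $G_\pm\sim\N(0,\Sigma)$ are all independent. Suppose $M_+-M_-=K\Delta/2$ for a real random variable $K\ge0$. Then every measurable $f$ satisfies
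\[
\auc(f)\le\auc(w^*)=\Prob(Z<Kt),
\]
with $Z$ independent of $K$.
\end{proposition}

Taking $K=B_++B_-$ shows that \eqref{eq:law} bounds all probes, which is \cite[Remark~1]{haili}. The hypothesis also allows marks of any random nonnegative strength, or a neutral center anywhere on the segment from $\mu_-$ to $\mu_+$. For other neutral centers, monotonicity still holds.

\begin{proposition}[Neutral offset]\label{prop:offset}
In Assumption~\ref{ass:model}, move the center of the unmarked samples to $\mu_0+\Delta_0$, for any $\Delta_0\in\R^d$. Put $u=s_w/(2\sqrt2)$ and $c=w^\top\Delta_0/\sqrt{2w^\top\Sigma w}$. Then
\begin{equation}\label{eq:offset}
\begin{aligned}
\auc(w)={}&\alpha^2\Phi(2u)+\tfrac12(1-\alpha)^2\\
&+\alpha(1-\alpha)\big[\Phi(u-c)+\Phi(u+c)\big].
\end{aligned}
\end{equation}
This is strictly increasing in $\alpha$ whenever $s_w>0$. The maximum over $w$ is also strictly increasing.
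\end{proposition}

At $w=w^*$ this is the formula of \cite[Cor.~2]{haili}. It should be read as the AUC of that particular probe, since $w^*$ need not be optimal under a large offset (Remark~\ref{rem:tilt}).

\subsection{Detectability: the power of the AUC test}
Take independent held-out samples of sizes $n_+$ and $n_-$ from the two classes, and let $n=n_++n_-$. Let $\widehat\auc$ be the fraction of the $n_+n_-$ pairs that a fixed probe orders correctly. Fix $\delta,\gamma\in(0,\frac12)$ and put
\[
\sigma_0^2=\frac{n+1}{12n_+n_-},\qquad z=z_{1-\delta}+z_{1-\gamma}.
\]
The test rejects when $\widehat\auc>\frac12+z_{1-\delta}\sigma_0$.

\begin{theorem}[Detectability threshold; cf.\ {\cite[Thm.~4]{haili}}]\label{thm:detect}
\leavevmode
\begin{enumerate}
\item[(a)] If all scores are i.i.d.\ and continuous, $\widehat\auc$ has mean $\frac12$ and variance $\sigma_0^2$.
\item[(b)] Under Assumption~\ref{ass:model}, no fixed linear probe has more power than $w^*$. As $\min(n_+,n_-)\to\infty$, the power of $w^*$ is
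\begin{equation}\label{eq:power}
\Phi\big(E(\alpha)/\sigma_0-z_{1-\delta}\big)+o(1),
\end{equation}
uniformly in $\alpha$ and $s$. Hence the condition for power $1-\gamma$ is $E(\alpha)\ge z\sigma_0(1+o(1))$.
\item[(c)] The equation $E(\astar)=z\sigma_0$ has exactly one solution in $[0,1]$ if $z\sigma_0\le A_1$, and none otherwise. If it exists along a sequence with $n\to\infty$, $n_\pm/n\to\frac12$ and $s\to0$, then
\begin{equation}\label{eq:astar}
\astar=\frac{2\sqrt\pi}{\sqrt3}\,\frac{z}{s\sqrt n}\,(1+o(1)).
\end{equation}
If instead $s$ is fixed, then $\astar\sim z/(2A_2\sqrt{3n})$.
\end{enumerate}
\end{theorem}

The last sentence shows that the weak-excess regime of \cite{haili} must include $s\to0$ for the constant in \eqref{eq:astar} to be exact.

\section{Discussion}

\subsection{What has been removed}
Table~\ref{tab:compare} compares the arguments. The original proof is already elementary. Its main analytic step differentiates $E$ and bounds the derivative using $A_1\le2A_2$, which it derives from concavity of $\Phi$ on $[0,\infty)$. The offset argument in \cite[App.~D]{haili} gives a second route, which also differentiates $E$ and then checks the sign at both endpoints. Our monotonicity argument needs only that one interval has positive probability, and the same identity supplies both asymptotes.

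\begin{table}[!t]
\centering
\caption{Ingredients of the two treatments. The first three rows make up Theorem~\ref{thm:mix}.}
\label{tab:compare}
\begin{tabular}{@{}p{1.6cm}p{3.3cm}p{2.9cm}@{}}
\toprule
Claim & Hai and Li \cite{haili} & This paper\\
\midrule
Formula and optimizer & Four mark patterns; Cauchy--Schwarz & One event; Cauchy--Schwarz\\
\addlinespace
Monotonicity & Derivative, concavity, subadditivity & Read from \eqref{eq:key}\\
\addlinespace
Asymptotes & Expansions and limits of $A_1$, $A_2$ & Read from \eqref{eq:key}\\
\midrule
Nonlinear probes & Mixture likelihood ratio; Neyman--Pearson & Swap the pair, given the marks\\
\addlinespace
Power & Normal approximation under the alternative & Coupling to the null\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}
The generalization and curvature theorems of \cite{haili} use different models and are independent of the purity law. We do not treat them. Theorem~\ref{thm:detect}, like the theorem it recovers, concerns the AUC test on held-out data. It gives no lower bound for other tests and does not cover scores pooled across cross-validation folds.

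\section{Conclusion}
The best probe orders a pair correctly when its marks outweigh its noise. Fixing the noise first splits the gain over chance into errors that one mark repairs and errors that need two. Both kinds of repair become more likely as purity rises, and their sum is the purity law.

\appendices

\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}
\begin{proof}
\emph{Step 1 (subtract).}
The score $S_\pm$ is $\pm B_\pm s_w/2$ plus independent standard normal noise, which is the stated mixture. Hence
\[
S_+-S_-=Ks_w/2-\sqrt2\,Z,
\]
where $K=B_++B_-\sim\mathrm{Bin}(2,\alpha)$ is independent of $Z$. By Cauchy--Schwarz, $s_w\le s$, with equality at $w^*$. Since $K\ge0$, the direction $w^*$ is optimal and $\aucmax=\Prob(Z<Kt)$. Averaging $\Phi(Kt)$ over $K$ gives \eqref{eq:law}.

\emph{Step 2 (fix the noise).}
The event $Z<Kt$ needs no mark if $Z<0$, at least one if $0\le Z<t$, and two if $t\le Z<2t$. It is impossible if $Z\ge2t$. With $p=\Prob(0\le Z<t)$ and $q=\Prob(t\le Z<2t)$, this says
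\begin{equation}\label{eq:key}
\boxed{\,E(\alpha)=\big(1-(1-\alpha)^2\big)\,p+\alpha^2q.\,}
\end{equation}
Both terms increase strictly on $[0,1]$, and their sum runs from $0$ to $p+q=\Phi(s/\sqrt2)-\frac12$. As $s\to0$, both $p$ and $q$ are asymptotic to $t/\sqrt{2\pi}=s/(4\sqrt\pi)$, and their weights sum to $2\alpha$. As $s\to\infty$, we have $p\to\frac12$ and $q\to0$, and the weight of $q$ is at most that of $p$. These two observations give \eqref{eq:asymp}, uniformly in $\alpha$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:bayes} and~\ref{prop:offset}}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:bayes}}
\begin{proof}
Condition on $M_\pm$, and let $\rho(x,y)$ be the Gaussian density of $(X_+,X_-)$. Expanding the squares gives
\[
\log\frac{\rho(x,y)}{\rho(y,x)}=\frac K2\,w^{*\top}(x-y).
\]
A score $f$ earns credit $h(x,y)\in\{0,\frac12,1\}$ on the pair $(x,y)$, with $h(x,y)+h(y,x)=1$. Its conditional AUC is therefore
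\begin{multline*}
\tfrac12\iint\big[h(x,y)\rho(x,y)+h(y,x)\rho(y,x)\big]\,dx\,dy\\
\le\tfrac12\iint\max\{\rho(x,y),\rho(y,x)\}\,dx\,dy.
\end{multline*}
Since $K\ge0$, the score $w^{*\top}x$ attains equality for every value of $M_\pm$. Averaging over $M_\pm$ proves its optimality. Its AUC follows from $w^{*\top}(X_+-X_-)/s=Ks/2-\sqrt2Z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:offset}}
\begin{proof}
Now $(S_+-S_-)/\sqrt2=B_+(u-c)+B_-(u+c)-Z$, which gives \eqref{eq:offset}. For $u>0$, put $p=\frac12\Prob(|Z-c|<u)$ and $q=\Phi(2u)-\frac12-p$. Then $\auc(w)-\frac12$ equals the right side of \eqref{eq:key}. An interval of given length has the most Gaussian mass when centered at $0$, so $0<p\le\Phi(u)-\frac12$ and $q>0$. Strict monotonicity follows.

The maximum over $w$ exists by continuity on the unit sphere. If $s_w=0$ then $\auc(w)=\frac12$, and if $s_w<0$ then $\auc(w)=1-\auc(-w)\le\frac12$. So at each purity some maximizer has $s_w>0$, and that probe does strictly better at every higher purity.
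\end{proof}

\begin{remark}[Tilting can help]\label{rem:tilt}
Take $\Sigma=I_2$, $\Delta=(s,0)$, $\Delta_0=(b,0)$ and $w=(\lambda,\sqrt{1-\lambda^2})$. The excess is $2\alpha p+O(\alpha^2)$, with $p=\frac12\Prob(|Z-\lambda b/\sqrt2|<\lambda t)$. As $b\to\infty$, this $p$ is $o(1/b)$ at $\lambda=1$ but of order $1/b$ at $\lambda=1/b$. Thus $w^*$ is suboptimal for large $b$ and sufficiently small $\alpha>0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:detect}}\label{app:detect}
We use the null limit theorem of Mann and Whitney \cite{mw}, as does \cite{haili}: for i.i.d.\ continuous scores, $(\widehat\auc-\frac12)/\sigma_0$ converges in law to $\N(0,1)$ as $\min(n_+,n_-)\to\infty$.

\begin{proof}
\emph{(a)} Each pair indicator has mean $\frac12$ and variance $\frac14$. It has covariance $\frac13-\frac14$ with each of the $n-2$ others that share a sample with it, and is independent of each remaining one. The variance of the average is $\big(\frac14+\frac{n-2}{12}\big)/(n_+n_-)=\sigma_0^2$.

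\emph{(b)} Generate the scores from i.i.d.\ standard normals, shifting marked positives by $s_w/2$ and marked negatives by $-s_w/2$. Every pair indicator is nondecreasing in $s_w$, so $w^*$ has the most power.

Take $w=w^*$ and write $E=E(\alpha)$. Then $\widehat\auc=U+R$, where $U$ is the statistic before shifting and $R$ is the fraction of pairs that the shifts repair. Each repair indicator has mean $E$, so any two have covariance at most $E$. Each shares a sample with $n-1$ indicators, counting itself. Therefore
\[
\operatorname{Var}R\le\frac{(n-1)E}{n_+n_-}\le12E\sigma_0^2,
\]
and
\[
\frac{\widehat\auc-\frac12}{\sigma_0}=\frac{U-\frac12}{\sigma_0}+\frac{E}{\sigma_0}+W,
\]
where $W$ has mean $0$ and variance at most $12E$.

Consider any sequence of parameters with $\min(n_+,n_-)\to\infty$, so that $\sigma_0\to0$. Pass to a subsequence on which $E/\sigma_0\to L\in[0,\infty]$. If $L<\infty$, then $E\to0$, so $W\to0$ in probability and the statistic converges in law to $\N(L,1)$. If $L=\infty$, the two random terms have mean zero and bounded variance, so the power tends to $1$. In both cases the error in \eqref{eq:power} tends to $0$. As the sequence was arbitrary, the error is uniform. Finally, the leading term of \eqref{eq:power} is at least $1-\gamma$ exactly when $E\ge z\sigma_0$.

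\emph{(c)} The function $E$ increases continuously and strictly from $0$ to $A_1$, which settles existence and uniqueness. For balanced samples, $\sigma_0\sim1/\sqrt{3n}$. If $s\to0$, the uniformity in \eqref{eq:asymp} gives $\astar s/(2\sqrt\pi)\sim z\sigma_0$, which is \eqref{eq:astar}. If $s$ is fixed, then $\astar\to0$, and \eqref{eq:key} gives $2A_2\astar\sim z\sigma_0$.
\end{proof}

\end{document}
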